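\documentclass[11pt]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\adj}{adj}

\begin{document}

\title{Distribution learning via regularized neural ODEs:\\
a short proof of the approximation rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Marzouk, Ren and Zech proved that a neural ODE with
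$O(\eps^{-(d+1)/(k-1)})$ weights can transport one positive $C^k$ density on
$[0,1]^d$ to another, with Kullback--Leibler error, squared Wasserstein error
and acceleration penalty all $O(\eps^2)$. For the Wasserstein error alone,
$O(\eps^{-(d+1)/k})$ weights suffice. We give a short, self-contained proof. The
straight-line velocity field solves a single implicit equation whose data are
integrals of the two densities. Differentiating this equation gives all the
regularity that is needed, and two quantities conserved along the lines give
stability. One explicit network construction then yields every error bound. The
argument also improves the constants. In terms of the condition number $\kappa$ of
the densities, the bound on the $C^k$ norm of the velocity drops from
$\kappa^{\beta_dk^{d+3}}$ to $\kappa^{16dk}$, and the final error constants become
polynomial in $\kappa$.
\end{abstract}

\tableofcontents

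\section{Introduction}\label{sec:intro}

A complicated probability distribution $\pi$ can be sampled once we know an
invertible map that carries it to a simple distribution $\rho$. A neural ordinary
differential equation \citep{Chen} produces such a map as the time-one flow of
\begin{equation}\label{eq:ODE}
  \frac{d}{dt}X_g(x,t)=g(X_g(x,t),t),\qquad X_g(x,0)=x,
\end{equation}
where the velocity field $g$ is a neural network. Nearly straight trajectories are
cheap to integrate. It is therefore natural to train $g$ by minimizing a divergence
between $X_g(\cdot,1)_\sharp\pi$ and $\rho$ plus a penalty $R(g)$ on the
acceleration of the particles.

How large must the network be for this objective to be small? The main result of
\citet*{MRZ}, henceforth MRZ, gives an answer for positive $C^k$ densities on
$[0,1]^d$ and ReLU$^2$ networks of bounded depth. Size $O(\eps^{-(d+1)/k})$ is
enough for Wasserstein error $O(\eps)$. Size $O(\eps^{-(d+1)/(k-1)})$ is enough to
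make the whole objective $O(\eps^2)$, whether the divergence is $W_2^2$ or
Kullback--Leibler (KL). MRZ state this in four parts: Proposition~6.3, Theorem~6.4,
Proposition~6.5 and Theorem~6.6. All four rest on their Theorem~4.12, an explicit
regularity estimate for the field that moves each point along a straight line to
its Knothe--Rosenblatt image.

We prove the four parts together in Theorem~\ref{thm:main}, including the bounds on
the weights and on the $W^{2,\infty}$ norm. We prove a stronger form of the
regularity estimate in Theorem~\ref{thm:reg}. The only outside tools are the
implicit function theorem, Taylor's theorem and the basic theory of ODE flows.

\subsection{Contributions}

We keep the velocity field of MRZ and their division of the problem into
regularity, stability and network approximation. Each of the three arguments is
replaced.

\begin{itemize}
\item \textit{One equation for the velocity.} With $F$ and $G$ the Rosenblatt
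transforms of $\pi$ and $\rho$, the straight-line field $f=f(y,t)$ satisfies
\[
  F(y-tf)=G(y+(1-t)f).
\]
We estimate $f$ directly from this equation. MRZ instead bound the inverse
conditional distribution functions, then the transport map by recursion over its
components, then the inverse of a space-time map, and finally a composition. They
do so through Fa\`a di Bruno's formula in Banach spaces. Here a single degree count
replaces these stages. The same count gives the boundary regularity required for
the KL bound, which MRZ import from \citet{MRWZ}.

\item \textit{Stability from conserved quantities.} Along the straight lines, the
destination of a particle and the mass it carries are constant. Along any other
flow their rates of change are linear in $g-f$, so one integration in time bounds
the error. There is no Gr\"onwall comparison of two flows or of their Jacobians,
and hence no exponential constant.

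\item \textit{One network construction.} All four statements follow from one sum of
local Taylor polynomials, which a ReLU$^2$ network evaluates exactly. The resulting
flow never leaves the cube. We need neither an extension theorem nor the spline
approximation theory of \citet{MRWZ}.
\end{itemize}

\subsection{Related work}

The closest work is MRZ together with the companion paper \citet{MRWZ}. The latter
introduced the cutoff ansatz used below, and it supplies the boundary, density
stability and network approximation theorems that MRZ cite. \citet{GPR} extend this
approach to higher powers of the ReLU. \citet{GR} approximate fields that come from
Beckmann's problem, and \citet{GRB} treat perceptron fields with piecewise constant
weights; these are different fields and architectures. We know of no other proof of
the bound on the regularized objective.

Triangular transport goes back to \citet{Rosenblatt} and \citet{Knothe}. The
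existence argument in Lemma~\ref{lem:exist} is essentially that of MRZ,
Proposition~4.9. \citet{WM} showed that each component of the Knothe--Rosenblatt
map has one extra derivative in its last variable, and \citet{MRWZ} used this at
the boundary. For the velocity field, we read the same gain off
formula~\eqref{eq:diag}. Counting degrees in a list of functions that is closed
under differentiation is a familiar device for Pfaffian and Noetherian functions
\citep{GV}.

The stability identities also have precedents. The first is a case of the
Alekseev--Gr\"obner formula, which \citet{Benton} apply to flow matching. The
second is a pointwise relative of the KL identity of \citet[Lemma~2.21]{ABV}, and
its integrand appears in the error equation of \citet[Proposition~3.1]{Huang}.

Finally, local Taylor polynomials were used to construct networks by
\citet{Yarotsky} and, in Sobolev norms, by \citet{GKP}. Exact multiplication with
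ReLU$^2$ units is used by \citet{LTY}, and \citet{BNPS} prove simultaneous
approximation of derivatives for this activation. Lemma~\ref{lem:net} combines
these known ideas, and we include its proof for completeness.

\section{Preliminaries}

\subsection{Notation and definitions}

\noindent{\bf Derivatives and norms.}
Let $Q=[0,1]^d$ and $\Omega=Q\times[0,1]$. The symbols $\partial_j$, $\nabla$ and
$\dive$ refer to the space variables, with $(\nabla g)_{ij}=\partial_jg_i$. The
symbol $D^\alpha$ is a partial derivative in all variables. A function on a closed
cube is $C^m$ if it is $C^m$ in the interior and its derivatives of order at most
$m$ extend continuously. The $C^m$ and $W^{m,\infty}$ norms are the largest
$L^\infty$ norm of these derivatives, over all components. The $C^m$ norm of MRZ
dominates this one and is equivalent to it, so the choice does not affect the
results. We write $\lesssim$ for an inequality up to a factor that depends
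\emph{only on $d$ and $k$}.

\medskip\noindent{\bf Flows.}
Call $g\in C^1(\Omega,\R^d)$ \emph{tangential} if $g_j(y,t)=0$ whenever
$y_j\in\{0,1\}$. Then $|g_j|\le\|g\|_{C^1}\min\{y_j,1-y_j\}$, so a trajectory
through an interior point never reaches $\partial Q$, forward or backward in time.
By standard ODE theory \citep[Chapter~V]{Hartman}, each $X_g(\cdot,t)$ is a $C^1$
diffeomorphism of the open cube, and Liouville's formula holds:
\begin{equation}\label{eq:liouville}
  \frac{d}{dt}\log\det\nabla X_g(x,t)=(\dive g)(X_g(x,t),t).
\end{equation}
Initial points on $\partial Q$ form a null set and will be ignored.

\medskip\noindent{\bf Divergences.}
We identify measures with their densities and put $\KL(q,\rho)=\int q\log(q/\rho)$.
For $p\in[1,\infty]$, the distance $W_p(q,\rho)$ is the infimum of the $L^p$ norm
of $|x-y|$ over all couplings of $q$ and $\rho$.

\subsection{Problem setup}

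The following assumption is in force throughout
Sections~\ref{sec:exist}--\ref{sec:NN}.

\begin{assumption}[regularity]\label{ass}
For an integer $k\ge1$, the probability densities $\pi,\rho\in C^k(Q)$ have $C^k$
norm at most $L_1$ and are bounded below by $L_2>0$.
\end{assumption}

Set
\[
  \kappa=L_1/L_2,\qquad M=\kappa^{16dk}.
\]
The densities integrate to one, so $L_2\le1\le L_1$. Hence $\kappa$ bounds both
$L_1$ and $1/L_2$.

For a tangential field $g$, write $q_g=X_g(\cdot,1)_\sharp\pi$. The penalty of MRZ is
\[
  R(g)=\int_Q\int_0^1\bigl|(\partial_tg+(\nabla g)g)(X_g(x,t),t)\bigr|^2\dd t\dd x,
\]
and their two objectives are
\[
  J_{\rm W}(g)=W_2(q_g,\rho)^2+R(g),\qquad J_{\KL}(g)=\KL(q_g,\rho)+R(g).
\]

\section{Existence and structure of the straight-line field}\label{sec:exist}

For $\mu\in\{\pi,\rho\}$ and $1\le j\le d$, define the marginals and their
primitives
\[
  \mu_j(x)=\int_{[0,1]^{d-j}}\mu(x)\dd x_{j+1}\cdots\dd x_d,\qquad
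  \bar\mu_j(x)=\int_0^{x_j}\mu_j(x_1,\dots,x_{j-1},\xi)\dd\xi,
\]
with $\mu_0=1$ and $\mu_d=\mu$. As functions on $Q$, all of these have $C^k$ norm
at most $L_1$, and $\mu_j\ge L_2$. The \emph{Rosenblatt transforms}
$F,G:Q\to Q$ have components
\[
  F_j=\bar\pi_j/\pi_{j-1},\qquad G_j=\bar\rho_j/\rho_{j-1}.
\]
Their Jacobians are lower triangular, with diagonal entries $\pi_j/\pi_{j-1}$ and
$\rho_j/\rho_{j-1}$. In particular,
\begin{equation}\label{eq:det}
  \det\nabla F=\pi,\qquad\det\nabla G=\rho.
\end{equation}

Call a continuous map $U:Q\to Q$ \emph{monotone triangular} if each $U_j$ depends
only on $x_1,\dots,x_j$ and increases strictly from $0$ to $1$ as $x_j$ does.
Solving $U(x)=y$ one coordinate at a time shows that $U$ is bijective, and hence a
homeomorphism. Inverses, compositions and convex combinations of such maps are
again monotone triangular. Since $F$ and $G$ are monotone triangular, so are the
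Knothe--Rosenblatt map and its interpolants,
\[
  T=G^{-1}\circ F,\qquad T_t=(1-t)\,\id+tT\quad(0\le t\le1).
\]
Thus exactly one of the lines $t\mapsto T_t(x)$ passes through $y$ at time $t$. Its
origin, destination and velocity are
\begin{equation}\label{eq:abf}
  a(y,t)=T_t^{-1}(y),\qquad b=T(a),\qquad f=b-a.
\end{equation}

\begin{lemma}\label{lem:exist}
The maps $a,b,f$ are continuous on $\Omega$, and $a,b$ are interior points of $Q$
whenever $y$ is. If $y_j\in\{0,1\}$, then $f_j=0$. Moreover $a=y-tf$,
$b=y+(1-t)f$, and
\begin{equation}\label{eq:key}
  F(y-tf)=G(y+(1-t)f).
\end{equation}
\end{lemma}

\begin{proof}
The map $(x,t)\mapsto(T_t(x),t)$ is a continuous bijection of the compact set
$\Omega$, so its inverse is continuous. For fixed $t$, the maps $a$ and $b$ are
monotone triangular. Hence $a_j=b_j=y_j$ if $y_j\in\{0,1\}$, and
$a_j,b_j\in(0,1)$ otherwise. The remaining claims restate $y=(1-t)a+tb$ and
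$F(a)=G(b)$.
\end{proof}

\section{Regularity of the velocity field}\label{sec:reg}

Linearizing \eqref{eq:key} in $f$ produces the matrix
\[
  A=t\,(\nabla F)(a)+(1-t)(\nabla G)(b).
\]
It is lower triangular, with diagonal entries
\begin{equation}\label{eq:lambda}
  \lambda_j=t\,\frac{\pi_j(a)}{\pi_{j-1}(a)}
  +(1-t)\,\frac{\rho_j(b)}{\rho_{j-1}(b)}\ \ge\ \frac1\kappa.
\end{equation}
We also introduce the positive function
\[
  \eta=\frac{\pi(a)\,\rho(b)}{\det A}
      =\frac{\pi(a)\,\rho(b)}{\lambda_1\cdots\lambda_d},
\]
which will turn out to be the density of the particles at time $t$.

\begin{theorem}\label{thm:reg}
For each $j$, both $f_j$ and $\partial_jf_j$ belong to $C^k(\Omega)$. Moreover
$\eta\in C^1(\Omega)$, and
\[
  \|f_j\|_{C^k}+\|\partial_jf_j\|_{C^k}+\|\nabla\log\eta\|_{C^0}
  \lesssim M=(L_1/L_2)^{16dk}.
\]
\end{theorem}

The idea is to write every derivative as a polynomial in functions bounded by
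$\kappa$, and to check that one differentiation raises the degree by a fixed amount.

\begin{proof}
{\bf Step 1: first derivatives.}
The matrix $A$ is invertible and $f$ is a continuous solution of \eqref{eq:key}. By
the implicit function theorem, $f$ is $C^1$ in the interior of $\Omega$.
Differentiating \eqref{eq:key} in $y$ and in $t$ gives
\begin{equation}\label{eq:Df}
  \nabla f=A^{-1}\bigl((\nabla F)(a)-(\nabla G)(b)\bigr),\qquad
  \partial_tf=-(\nabla f)f.
\end{equation}
Both factors in $\nabla f$ are lower triangular, so
\begin{equation}\label{eq:diag}
  \partial_jf_j=\frac1{\lambda_j}\left(\frac{\pi_j(a)}{\pi_{j-1}(a)}
  -\frac{\rho_j(b)}{\rho_{j-1}(b)}\right).
\end{equation}
Note that \eqref{eq:diag} contains no derivative of a density.

{\bf Step 2: counting degrees.}
For $0\le m\le k$, consider the functions
\begin{gather}
  t,\qquad f_j,\qquad 1/\pi_j(a),\qquad 1/\rho_j(b),\qquad 1/\lambda_j,
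  \label{eq:list1}\\
  (D^\alpha\pi_j)(a),\qquad(D^\alpha\bar\pi_j)(a),\qquad
  (D^\alpha\rho_j)(b),\qquad(D^\alpha\bar\rho_j)(b),\label{eq:list2}
\end{gather}
where $1\le j\le d$ and $|\alpha|\le m$. Each is continuous on $\Omega$ and at most
$\kappa$ in absolute value. Say that a function has \emph{type $(m,N)$} if it is a
polynomial of degree at most $N$ in these, with coefficients independent of $\pi$
and $\rho$. Such a function extends continuously to $\Omega$ and is bounded by
$\kappa^N$ times a constant independent of the densities. We claim that
\begin{equation}\label{eq:claim}
  \text{for $m<k$, a first partial derivative takes type $(m,N)$ to type
  $(m+1,\,N+6d+7)$.}
\end{equation}

By the quotient rule, the entries of $(\nabla F)(a)$ and $(\nabla G)(b)$ have type
$(1,4)$. Those of $A$ therefore have type $(1,5)$, and those of
$A^{-1}=\adj(A)/(\lambda_1\cdots\lambda_d)$ have type $(1,6d-5)$. By
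\eqref{eq:Df}, the first partial derivatives of $f$ have type $(1,6d)$. The chain
and product rules now give the following types, each line using the ones before it:
\[
\begin{array}{l|l}
  \text{function}&\text{type of its first partial derivatives}\\ \hline
  a=y-tf,\ \ b=y+(1-t)f&(1,\,6d+1)\\
  \text{those in \eqref{eq:list2}, for }|\alpha|<k&(|\alpha|+1,\,6d+2)\\
  1/\pi_j(a),\ \ 1/\rho_j(b)&(1,\,6d+4)\\
  \lambda_j,\ \text{by \eqref{eq:lambda}}&(1,\,6d+6)\\
  1/\lambda_j&(1,\,6d+8)
\end{array}
\]
So the first partial derivatives of every function in
\eqref{eq:list1}--\eqref{eq:list2} have type $(m+1,6d+8)$. The product rule gives
\eqref{eq:claim}.

{\bf Step 3: conclusion.}
Both $f_j$ and, by \eqref{eq:diag}, $\partial_jf_j$ have type $(0,3)$. By
\eqref{eq:claim}, they can be differentiated $k$ times, and the resulting degrees
are at most $3+(6d+7)k\le16dk$. Finally, the table shows that the first partial
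derivatives of $\log\eta=\log\pi_d(a)+\log\rho_d(b)-\sum_j\log\lambda_j$ have type
$(1,6d+7)$.
\end{proof}

The regularity of $\partial_jf_j$ lets us divide $f$ by a boundary cutoff without
losing a derivative. Put $\chi_j(y)=y_j(1-y_j)$, and let $\otimes$ denote the
componentwise product.

\begin{corollary}\label{cor:divide}
We have $f=\chi\otimes u$ for some $u\in C^k(\Omega,\R^d)$ with
$\|u\|_{C^k}\lesssim M$.
\end{corollary}

\begin{proof}
This is Hadamard's lemma. Write $v(\xi)$ for $f_j$ as a function of $\xi=y_j$,
suppressing the other variables. Since $v(0)=v(1)=0$,
\[
  v(\xi)=(1-\xi)\bigl(v(\xi)-v(0)\bigr)-\xi\bigl(v(1)-v(\xi)\bigr)
  =\xi(1-\xi)\int_0^1\bigl[v'(\theta\xi)-v'(1-\theta+\theta\xi)\bigr]\dd\theta.
\]
Let $u_j$ be the integral. Differentiating under the integral sign, in all
variables, gives $\|u_j\|_{C^k}\le2\|\partial_jf_j\|_{C^k}$.
\end{proof}

\begin{remark}\label{rem:sharp}
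Since $T=\id+f(\cdot,0)$, we also get $\|T\|_{C^k}\lesssim M$. Thus
Theorem~\ref{thm:reg} implies Theorems~4.11 and~4.12 of MRZ, where the exponents of
$\kappa$ are $\beta_dk^{d+1}$ and $\beta_dk^{d+3}$. Linear growth in $k$ is
necessary. Take $d=1$, $\pi=1$ and $\rho(x)=\delta+2(1-\delta)x$ with
$0<\delta\le\frac12$, so that we may take $\kappa=2/\delta$. Then
$T(x)=\bigl(\sqrt{\delta^2+4(1-\delta)x}-\delta\bigr)/(2-2\delta)$, and
$|T^{(k)}(0)|$ is of order $\kappa^{2k-1}$.
\end{remark}

\section{Stability in the velocity field}\label{sec:stab}

The field $f$ is tangential, and $f(T_t(x),t)=T(x)-x$ by \eqref{eq:abf}. Hence
$X_f(x,t)=T_t(x)$. We now bound each term of the objectives for any other
tangential field.

\begin{theorem}\label{thm:stab}
Let $g$ be tangential and put $w=g-f$. Then, for all $p\in[1,\infty]$,
\[
  W_p(q_g,\rho)\lesssim M\|w\|_{C^0},\qquad
  \KL(q_g,\rho)\lesssim M^2\|w\|_{C^1}^2,\qquad
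  R(g)\lesssim(M+\|w\|_{C^0})^2\,\|w\|_{C^1}^2.
\]
\end{theorem}

\begin{proof}
{\bf Step 1: two conserved quantities.}
At the point $(T_t(x),t)$ we have $a=x$ and $b=T(x)$. Since $F=G\circ T$, we also
have $A=(\nabla G)(b)\,\nabla T_t(x)$ there. Taking determinants and using
\eqref{eq:det}, we obtain
\begin{equation}\label{eq:conserved}
  b(T_t(x),t)=T(x),\qquad \eta(T_t(x),t)\det\nabla T_t(x)=\pi(x).
\end{equation}
At $t=0$ this says $b=T$ and $\eta=\pi$. At $t=1$ we have $b=\id$ and
$\det A=\pi(a)$, so $\eta=\rho$. In particular, \eqref{eq:conserved} shows that
$T_\sharp\pi=\rho$.

Now follow the same two quantities along $X=X_g(x,t)$. By the chain rule and
\eqref{eq:liouville},
\begin{align*}
  \frac{d}{dt}\,b(X,t)&=\bigl[\partial_tb+(\nabla b)g\bigr](X,t),\\
  \frac{d}{dt}\log\bigl(\eta(X,t)\det\nabla X\bigr)
  &=\bigl[\partial_t\log\eta+g\cdot\nabla\log\eta+\dive g\bigr](X,t).
\end{align*}
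For $g=f$ the left-hand sides vanish by \eqref{eq:conserved}. Each $T_t$ is onto,
so both brackets vanish identically in that case. Subtracting, we see that for
general $g$ the brackets equal $(\nabla b)w$ and $w\cdot\nabla\log\eta+\dive w$.
Integrate over $t\in[0,1]$ and use the change of variables formula
$q_g(X_g(x,1))\det\nabla X_g(x,1)=\pi(x)$. This gives
\begin{align}
  X_g(x,1)-T(x)&=\int_0^1\bigl[(\nabla b)w\bigr](X,t)\dd t,\label{eq:id1}\\
  \log\frac{\rho}{q_g}\bigl(X_g(x,1)\bigr)
  &=\int_0^1\bigl[w\cdot\nabla\log\eta+\dive w\bigr](X,t)\dd t.\label{eq:id2}
\end{align}

{\bf Step 2: Wasserstein distance.}
For $x\sim\pi$, the pair $(X_g(x,1),T(x))$ couples $q_g$ and $\rho$. By
Theorem~\ref{thm:reg}, the entries of $\nabla b=I+(1-t)\nabla f$ are $\lesssim M$
in absolute value. By \eqref{eq:id1}, the two points are always at distance
$\lesssim M\|w\|_{C^0}$.

{\bf Step 3: KL divergence.}
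Put $\ell=\log(q_g/\rho)$ and $\delta=\|\ell\|_{L^\infty}$. By \eqref{eq:id2} and
Theorem~\ref{thm:reg}, $\delta\lesssim M\|w\|_{C^1}$. Since both densities
integrate to one,
\[
  \KL(q_g,\rho)=\int q_g\,\ell=\int q_g\,(\ell+e^{-\ell}-1).
\]
If $\delta\ge1$, the first integral is at most $\delta\le\delta^2$. If $\delta<1$,
the second is at most $\delta^2$, because $\ell+e^{-\ell}-1\le\ell^2$ for
$|\ell|\le1$.

{\bf Step 4: acceleration.}
By \eqref{eq:Df}, $\partial_tf+(\nabla f)f=0$. Therefore
\[
  \partial_tg+(\nabla g)g=\partial_tw+(\nabla w)(f+w)+(\nabla f)w.
\]
At every point of $\Omega$, the right-hand side has norm
$\lesssim(M+\|w\|_{C^0})\|w\|_{C^1}$.
\end{proof}

\section{Neural network approximation}\label{sec:NN}

It remains to approximate the function $u$ of Corollary~\ref{cor:divide}.

\begin{definition}
Let $\sigma(\xi)=\max\{0,\xi\}^2$ act componentwise. The class $\Phi(L,W,S,B)$
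consists of the maps $\Omega\to\R^d$ of the form
$\Lambda_L\circ\sigma\circ\Lambda_{L-1}\circ\cdots\circ\sigma\circ\Lambda_1$ with
each $\Lambda_i$ affine. The hidden layers have width at most $W$, at most $S$
weights and biases are nonzero, and all of them are at most $B$ in absolute
value.\footnote{As usual, the first operation is affine. The display in MRZ,
Definition~6.1, also applies $\sigma$ to the raw input. We read this as a misprint,
since it would force $\partial_th(\cdot,0)=0$ for every network $h$ and rule out
the $C^1$ approximation used there.}
The class $\mathcal F_{\rm NN}(L,W,S,B,r)$ consists of the fields $\chi\otimes h$
with $h\in\Phi(L,W,S,B)$ such that both $h$ and $\chi\otimes h$ have
$W^{2,\infty}$ norm at most $r$.
\end{definition}

\begin{lemma}\label{lem:net}
Let $u\in C^k(\Omega,\R^d)$ satisfy $\|u\|_{C^k}\lesssim M$, and let $n\ge1$ be an
integer. There is a map $h$ with
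\begin{equation}\label{eq:approx}
  \|u-h\|_{W^{m,\infty}}\lesssim Mn^{m-k}\qquad(0\le m\le\min\{k,2\}),
\end{equation}
such that both $h$ and $\chi\otimes h$ lie in $\Phi(L,W,S,B)$ with $L\lesssim1$,
$\;W,S\lesssim n^{d+1}$ and $B\lesssim M+n$.
\end{lemma}

\begin{proof}
{\bf Step 1: approximation.}
The function $\psi(\xi)=2\sigma(\xi)-4\sigma(\xi-\frac12)+2\sigma(\xi-1)$ lies in
$W^{2,\infty}(\R)$. It equals $0$ for $\xi\le0$ and $1$ for $\xi\ge1$. Hence
$\phi(\xi)=\psi(\xi+1)-\psi(\xi)$ is supported in $[-1,1]$, and
$\sum_{i=0}^n\phi(\xi-i)=1$ on $[0,n]$ by telescoping. For $z=(y,t)$ and
$\nu\in\{0,\dots,n\}^{d+1}$, let $P_\nu$ be the Taylor polynomial of $u$ of degree
$k-1$ at $\nu/n$. Set
\[
  \phi_\nu(z)=\prod_{i=1}^{d+1}\phi(nz_i-\nu_i),\qquad h=\sum_\nu\phi_\nu P_\nu.
\]
The $\phi_\nu$ sum to one on $\Omega$, so $u-h=\sum_\nu\phi_\nu(u-P_\nu)$. For
$|\alpha|\le\min\{k,2\}$, scaling and Taylor's theorem give
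\[
  |D^\alpha\phi_\nu|\lesssim n^{|\alpha|},\qquad
  |D^\alpha(u-P_\nu)|\lesssim Mn^{|\alpha|-k}
\]
almost everywhere on $\Omega\cap\operatorname{supp}\phi_\nu$. Each point lies in at
most $3^{d+1}$ supports, so the product rule yields \eqref{eq:approx}.

{\bf Step 2: exact realization.}
Expand $P_\nu$ and $\chi$ into monomials. Each component of $h$, or of
$\chi\otimes h$, becomes a linear combination of $\lesssim n^{d+1}$ products, with
coefficients of size $\lesssim M$. After padding with ones, each product has
$d+k+2$ factors of the form $1$, $z_i$ or $\phi(nz_i-\nu_i)$. The identity
\[
  4\xi\zeta=\sigma(\xi+\zeta)+\sigma(-\xi-\zeta)-\sigma(\xi-\zeta)-\sigma(\zeta-\xi)
\]
lets four neurons multiply two numbers or, with $\zeta=1$, pass one number on.
Each factor is thus a fixed linear combination of at most six first-layer neurons,
whose weights and biases have size at most $n+1$. Each later layer multiplies in
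one more factor and passes on the rest, using weights of size $\lesssim1$. So one
product takes $d+k+2$ hidden layers of width $\lesssim1$. Place these subnetworks
side by side, and let the output layer form the linear combinations.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, let $M=(L_1/L_2)^{16dk}$, and let $\eps\in(0,1]$.
Let $s=k$, or let $s=k-1$ with $k\ge2$. Then there are networks $h$ and
$g=\chi\otimes h$ in $\Phi(L,W,S,B)$, where
\[
  L\lesssim1,\qquad W,S\lesssim\eps^{-(d+1)/s},\qquad B\lesssim M+\eps^{-1/s},
\]
with the following properties.
\begin{enumerate}
\item[(i)] For all $p\in[1,\infty]$, $\;W_p(q_g,\rho)\lesssim M^2\eps$.
\item[(ii)] If $s=k-1$, then $g\in\mathcal F_{\rm NN}(L,W,S,B,r)$ with
$r\lesssim M$, and
\[
  J_{\rm W}(g)\lesssim M^4\eps^2,\qquad
  \KL(q_g,\rho)\le J_{\KL}(g)\lesssim M^4\eps^2.
\]
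\end{enumerate}
\end{theorem}

Part (i) with $s=k$ is Proposition~6.3 of MRZ. Part (ii) contains their
Theorem~6.4, Proposition~6.5 and Theorem~6.6.

\begin{proof}
Write $f=\chi\otimes u$ as in Corollary~\ref{cor:divide}, and apply
Lemma~\ref{lem:net} with $n=\lceil\eps^{-1/s}\rceil\le2\eps^{-1/s}$. This gives $h$
and $g=\chi\otimes h$ of the stated size. The field $g$ is tangential, because
$\sigma$ is $C^1$ and $\chi_j$ vanishes for $y_j\in\{0,1\}$. By \eqref{eq:approx},
$w=g-f=\chi\otimes(h-u)$ satisfies $\|w\|_{C^0}\lesssim Mn^{-k}\le M\eps$.
Theorem~\ref{thm:stab} gives (i).

Now let $s=k-1\ge1$. Taking $m=2$ in \eqref{eq:approx} shows that $h$, and hence
$g$, has $W^{2,\infty}$ norm $\lesssim M$. Taking $m=1$ gives
$\|w\|_{C^1}\lesssim Mn^{1-k}\le M\eps$. By Theorem~\ref{thm:stab}, both
$\KL(q_g,\rho)$ and $R(g)$ are $\lesssim M^4\eps^2$. Together with (i), this proves
(ii).
\end{proof}

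\section{Discussion and future work}

The proof estimates the velocity field without first estimating the transport map.
This is also why the constants improve. In the recursive argument each composition
multiplies the exponent of $\kappa$ by about $k$, whereas in \eqref{eq:claim} each
derivative adds a fixed amount to it. Remark~\ref{rem:sharp} shows that the
resulting linear growth in $k$ is of the right order. We have not tried to optimize
the dependence on $d$.

The rates in $\eps$ are those of MRZ. We do not address their two open questions,
on unbounded domains and on minimax optimal statistical rates. For the second,
identity \eqref{eq:id2} may be useful: it controls the density error through $w$
and $\dive w$ alone, without the full $C^1$ norm.

\appendix

\section{General transports}\label{app:general}

This appendix is not used above. It shows that the same counting argument recovers
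the bound of MRZ, Theorem~4.5, for maps that need not be triangular. Here, as in
MRZ, derivatives are measured in multilinear operator norms.

Let $\Omega_0\subset\R^d$ be compact and convex with nonempty interior, and let
$T\in C^k(\Omega_0,\R^d)$ with $k\ge1$. Put $V=T-\id$ and $T_t=\id+tV$. The
prescription $f(T_t(x),t)=V(x)$ defines a field exactly when every $T_t$ is
injective. This must be assumed. It does not follow from the condition, used for
this purpose in MRZ, Section~3.1, that $\nabla T$ have no eigenvalue in
$(-\infty,0]$. Indeed, $T(z)=z^3$ on $[\frac14,1]\times[-1,1]\subset\mathbb C$ meets
that condition but sends both $e^{i\pi/3}$ and $e^{-i\pi/3}$ to $-1$.

\begin{proposition}
Suppose that every $T_t$ is injective and
$c_T=\sup_{x,t}\|(\nabla T_t(x))^{-1}\|<\infty$. Put
$\gamma=\max\{2,1+c_T\}(1+\|T\|_{C^k}+\sup_{\Omega_0}|x|)$. Then
$\|f\|_{C^1}\le\gamma^2$ and $\|f\|_{C^k}\le(15k)^k\gamma^{4k-1}$. In particular,
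$\|f\|_{C^k}\le2k^{k^3+k}e^{k^2+k}\gamma^{3k^2-2k+1}$.
\end{proposition}

\begin{proof}
Let $a=T_t^{-1}(y)$ and $E=(I+tDV(a))^{-1}$, so that $f=V(a)$. The factors $E$ and
$(D^iV)(a)$, $0\le i\le k$, have norm at most $\gamma$. Let $\partial$ be the
derivative in a unit direction $(v,\tau)\in\R^d\times\R$. The inverse function
theorem and the chain rule give $\partial a=E(v-\tau V(a))$ and
\[
  \partial t=\tau,\qquad
  \partial[(D^iV)(a)]=(D^{i+1}V)(a)\,\partial a,\qquad
  \partial E=-E\bigl(\tau DV(a)+t(D^2V)(a)\,\partial a\bigr)E,
\]
whenever the derivatives of $V$ involved have order at most $k$. Since
$|\partial a|\le c_T(1+|V(a)|)\le\gamma$, the $C^1$ bound follows.

A first derivative of $f$ has two terms, each with at most three factors.
Differentiating one factor produces at most three terms, and each of them gains at
most one factor $t$ and four other factors. By induction, a derivative of order
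$1\le m\le k$ has at most $(15m)^m$ terms. Each has at most $5m$ factors, of which
at most $4m-1$ differ from $t$. This proves the $C^k$ bound. The last claim follows
from the $C^1$ bound if $k=1$. If $k\ge2$, it follows from $15\le e^{k+1}$ and
$4k-1\le3k^2-2k+1$.
\end{proof}

\end{document}
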